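# Speed of Convergence for Fixed-Rate Correct-Decoding Exponent Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the family of fixed-rate iterations of Tridenski, Somekh-Baruch and Zamir for the correct-decoding exponent of a finite discrete memoryless channel. From a positive initial distribution, the error after $\ell$ steps is $O(\ell^{-2})$ at every rate other than capacity, and $O(\ell^{-4/3})$ at capacity. Neither power can be improved. Above the critical rate the iterations terminate. Below capacity they converge exponentially, provided that the input divergence has positive weight.

## I. Introduction

Let $P(y|x)$ be a discrete memoryless channel with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C$. At a rate $R>C$, the best probability of correct decoding decays exponentially in the block length. Under an input constraint $\alpha$, the exponent is [1], [2]

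$$E_c(R,\alpha)=\min_{Q,W:\ \mathbb E_Q[f(X)]\le\alpha}\big\{D(W\|P|Q)+|R-I(Q,W)|^+\big\}.\tag{1}$$

The algorithms of Arimoto [3] and of Jitsumatsu and Oohama [4] compute (1) at a fixed slope. The later comparison of algorithm families in [5] and the convergence rates for Rényi capacities in [6] also concern a fixed slope.

An iteration at a fixed *rate* was proposed by Tridenski and Zamir [7]. Tridenski, Somekh-Baruch and Zamir [1] placed it in a family with four non-negative weights $\mathbf t=(t_1,t_2,t_3,t_4)$. Their main theorem, proved by adapting the method of Csiszár and Tusnády [8], says that every member converges. It gives no speed, although an $O(1/\ell)$ bound follows by summing the inequality in its proof, as in [9]. We know of no better bound for this iteration.

The closest work on exact speeds concerns the Arimoto–Blahut capacity algorithm. Under a full-rank assumption, Nakagawa, Takei, Hara and Watabe [10] traced slow convergence to letters that meet the Kuhn–Tucker condition with equality but have zero optimal probability. They studied this case through a second-order truncation of the recursion. Our *degenerate* letters are the counterpart of their type-II letters.

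Here we replace the convergence statement of [1, Theorem 1] by sharp orders of convergence. Theorem 1 covers every channel, input constraint, weight vector and initial distribution allowed in [1]. When $t_1=0$, it uses a convention for undefined conditional distributions, given in Section II. For a positive initial distribution, the error is

- $O(\ell^{-2})$ below capacity, and exponentially small there if $t_1>0$;
- $O(\ell^{-4/3})$ at capacity;
- $O(\ell^{-2})$ above capacity, and eventually zero above the critical rate $R_{\rm cr}$.

Theorems 2 and 3 give lower bounds for individual channels. Suppose that the initial distribution is positive, there is no input constraint, and $t_1>0$. The error then behaves as follows.

| Rate | Some letter is degenerate | No letter is degenerate |
|---|---|---|
| $R=C$, positive dispersion | $\Theta(\ell^{-4/3})$ | $\Theta(\ell^{-2})$ or exponentially small |
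| $C<R<R_{\rm cr}$ | $\Theta(\ell^{-2})$ | exponentially small |

No uniqueness or rank condition is needed. The power $4/3$ arises because each step selects its own slope. The slope acts as a step size, and at capacity it vanishes together with the error.

Deriving rates from an error bound is a standard strategy [11], and the slowing of Bregman methods near a boundary is studied in [12]. The main new steps here are an error bound for (1), in Lemma 4, and control of the selected slopes, in Lemma 5.

Section II sets up the iteration. Section III proves the upper bounds, and Sections IV and V prove the lower bounds. Section VI gives channels that attain them.

## II. Correct-decoding exponent and the iteration

Logarithms are natural. We write a joint distribution as $q=QW=TV$, where $T$ is its output marginal, and put $W_x=W(\cdot|x)$. The factors of another distribution $p$ are $Q_p,W_p,T_p,V_p$. Following [1], let

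$$D^{\mathbf t}(p,q)=t_1D(Q_p\|Q)+t_2D(W_p\|W|Q_p)+t_3D(T_p\|T)+t_4D(V_p\|V|T_p).$$

The objective in (1) is $F=\max\{g,h\}$, with the convex functions

$$g(q)=D(W\|P|Q),\qquad h(q)=g(q)+R-I(q)=R-H(T)-\sum_{x,y}q\log P.$$

Fix an initial distribution $q_0$. As in [1], we assume that the polytope

$$\mathcal K=\{q:\ \mathbb E_Q[f(X)]\le\alpha,\ \ g(q)+D^{\mathbf t}(q,q_0)<\infty\}$$

is non-empty. Let $\Omega$ be the union of the supports of its members. Letters that do not occur in $\Omega$ are ignored. The iteration is

$$q_\ell\in\arg\min_{q\in\mathcal K}\ \max\{g(q)+D^{\mathbf t}(q,q_{\ell-1}),\ h(q)\},\qquad \ell=1,2,\dots\tag{2}$$

The restriction to $\mathcal K$ is implicit in [1], because the relevant zeros of $q_0$ are inherited. The algorithm of [7] is the case $\mathbf t=(1,0,0,0)$.

Let $E_\ell$ be the minimum in (2), and define

$$E^*=\min_{\mathcal K}F,\qquad \mathcal S=\arg\min_{\mathcal K}F,\qquad \Delta_\ell=E_\ell-E^*.$$

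Then $E^*\le E_{\ell+1}\le F(q_\ell)\le E_\ell$. The main theorem of [1] states that $\Delta_\ell\to0$.

If $t_1=0$, a marginal of $q_\ell$ may vanish at some letter. The conditional distribution given that letter is then undefined, although the next step may use it. We take any version, supported in $\Omega$, for which inequality (5) below holds. Lemma 1 shows that such a version exists, and that no choice arises when $t_1>0$.

Two rates separate the regimes:

$$C=\max\{I(q):q\in\arg\min_{\mathcal K}g\},\qquad R_{\rm cr}=\min\{I(q):q\in\arg\min_{\mathcal K}h\}.$$

Neither depends on $R$. If $p$ minimizes $g$ and $q$ minimizes $h$, then $I(q)-I(p)\ge g(q)-g(p)\ge0$, so $C\le R_{\rm cr}$. For $q_0>0$, we have $E^*=E_c(R,\alpha)$, and $C$ is the capacity under the constraint. If there is also no constraint, $R_{\rm cr}$ is the critical rate above capacity of Joudeh and Tan [13].

We write $A\lesssim B$ for $A\le KB$. The positive constants $K,c$ may change from line to line. They may depend on the data and on the run, but not on $\ell$ or on a variable $q\in\mathcal K$. Estimates with such constants are asserted for all large $\ell$.

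The norm $\|\cdot\|$ and $\operatorname{dist}$ refer to the $\ell_1$ distance. The Hellinger distance $d(a,b)=\|\sqrt a-\sqrt b\|_2$ obeys data processing, and

$$\tfrac14\|a-b\|^2\le d(a,b)^2\le\min\{\|a-b\|,\ D(a\|b)\}.\tag{3}$$

If $b\ge c$ on a set $A\supseteq\operatorname{supp}a$, then $D\le\chi^2$ gives

$$D(a\|b)\le c^{-1}\|a-b\|^2+b(A^{\mathsf c})\le(1+4/c)\,d(a,b)^2.\tag{4}$$

We also use three standard facts.

- By the chain rule, $D^{\mathbf t}(p,q)\lesssim D(p\|q)$.
- Entropy is Lipschitz with respect to $d$, since $u^2\log u^2$ is Lipschitz on $[0,1]$. The same then holds for $h$ and $D(\cdot\|P_x)$ where they are finite.
- *Hoffman's bound* [14]: the distance from a point to the solution set of a fixed, consistent, finite system of linear equations and inequalities is at most a constant times the sum of its violations.

## III. Speed of the iterative minimization for fixed $(R,\alpha)$

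**Theorem 1.** *Every sequence produced by (2) has the following properties.*

1. *If $R<C$, then $\Delta_\ell=O(\ell^{-2})$. If also $t_1>0$, then $\Delta_\ell=O(e^{-c\ell})$ for some $c>0$.*
2. *If $R=C$, then $\Delta_\ell=O(\ell^{-4/3})$.*
3. *If $C<R\le R_{\rm cr}$, then $\Delta_\ell=O(\ell^{-2})$.*
4. *If $R>R_{\rm cr}$, then $\Delta_\ell=0$ for all $\ell>D^{\mathbf t}(p,q_0)/(R-R_{\rm cr})$, where $p$ attains the minimum defining $R_{\rm cr}$.*

The proof uses four lemmas. The first is a form of the three-point inequality of [8] and [1] that retains the slope selected at each step.

**Lemma 1.** *Suppose $E_\ell>\min_{\mathcal K}h$. There is $\rho_\ell\in[0,1)$ such that $q_\ell$ minimizes $(1-\rho_\ell)[g+D^{\mathbf t}(\cdot,q_{\ell-1})]+\rho_\ell h$ over $\mathcal K$, with value $E_\ell$. Put $\mu_\ell=\rho_\ell/(1-\rho_\ell)$. For suitable versions of $W_\ell,V_\ell$, every $p\in\mathcal K$ satisfies*

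$$\begin{aligned}(1+\mu_\ell)E_\ell&+D(W_p\|W_\ell|Q_p)+\mu_\ell D(T_p\|T_\ell)+D^{\mathbf t}(p,q_\ell)\\&\le g(p)+\mu_\ell h(p)+D^{\mathbf t}(p,q_{\ell-1})<\infty.\end{aligned}\tag{5}$$

*In particular, $q_\ell>0$ on $\Omega$ if $t_1>0$, and $V_\ell>0$ on $\Omega$ if $t_4>0$.*

*Proof:* By induction, $D^{\mathbf t}(\cdot,q_{\ell-1})$ is finite on $\mathcal K$. The minimax theorem provides $\rho_\ell\in[0,1]$, and $\rho_\ell=1$ would give $E_\ell=\min h$. Thus $q_\ell$ minimizes $J=g+\mu_\ell h+D^{\mathbf t}(\cdot,q_{\ell-1})$, with value $(1+\mu_\ell)E_\ell$. Up to an affine function,

$$J=-t_1H(X)-(1+t_2)H(Y|X)-(\mu_\ell+t_3)H(Y)-t_4H(X|Y).$$

Regard each negative entropy $\phi$ of positive weight as a convex function on $\mathbb R_+^\Omega$, extending the conditional ones homogeneously. The polytope $\mathcal K$ contains a point that is positive on $\Omega$, so subdifferentials add [15, Theorem 23.8]. Hence there are subgradients $u\in\partial\phi(q_\ell)$ such that $J(p)-J(q_\ell)$ is at least the weighted sum of the terms

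$$\phi(p)-\phi(q_\ell)-\langle u,p-q_\ell\rangle.$$

Bound $\langle u,p-q_\ell\rangle$ by the directional derivative. This shows that each term is at least the corresponding divergence, for the marginal entropies and for every non-zero row of a conditional entropy.

On a zero row, the subgradient inequality says that $\sum e^{u}\le1$. The version proportional to $e^u$ therefore gives the same bound there. This proves (5). The positivity statements follow by taking $p$ positive on $\Omega$. $\square$

If $E_\ell=\min h$, the error is zero from step $\ell$ on. For parts 1–3 we may therefore assume that (5) holds at every step. For $p\in\mathcal S$ it gives

$$\Delta_\ell+D(W_p\|W_\ell|Q_p)\le D^{\mathbf t}(p,q_{\ell-1})-D^{\mathbf t}(p,q_\ell).\tag{6}$$

So $\Delta_\ell\to0$ and $\operatorname{dist}(q_\ell,\mathcal S)\to0$, while $D^{\mathbf t}(p,q_\ell)$ and $D(W_p\|W_\ell|Q_p)$ stay bounded. For a non-empty compact set $\mathcal S'\subseteq\mathcal S$, chosen later, define

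$$\delta_\ell=\min_{p\in\mathcal S'}D^{\mathbf t}(p,q_\ell),\qquad b_\ell=\delta_{\ell-1}-\delta_\ell.$$

By (6) and monotonicity,

$$\Delta_\ell\le b_\ell,\qquad \ell\Delta_{2\ell}\le\sum_{j>\ell}\Delta_j\le\delta_\ell.\tag{7}$$

**Lemma 2.** *Suppose $\delta_\ell^k\lesssim b_\ell$. If $k=1$, then $\Delta_\ell=O(e^{-c\ell})$. If $k>1$, then $\Delta_\ell=O(\ell^{-k/(k-1)})$.*

*Proof:* We may assume that all $\delta_\ell$ are positive. For $k=1$ we have $\delta_\ell\le\frac K{K+1}\delta_{\ell-1}$.

For $k>1$ we claim that $\delta_\ell^{1-k}-\delta_{\ell-1}^{1-k}\ge c$. If $\delta_{\ell-1}\le2\delta_\ell$, the difference is at least $(k-1)(2\delta_\ell)^{-k}b_\ell$. Otherwise it is at least $(2^{k-1}-1)\delta_0^{1-k}$. Hence $\delta_\ell=O(\ell^{-1/(k-1)})$. In both cases (7) completes the proof. $\square$

The next two lemmas describe the growth of the objective. Let $\mathcal M=\arg\min_{\mathcal K}g$.

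**Lemma 3.** *For every $q\in\mathcal K$ there is $q'\in\mathcal M$ with $d(q,q')^2\lesssim g(q)-\min g$.*

*Proof:* Let $P'_x$ be $P_x$ conditioned on $\{y:(x,y)\in\Omega\}$, and let $e^{-a(x)}$ be the probability of that set. Then

$$g(q)=D(W\|P'|Q)+\sum_xQ(x)a(x).$$

So $\mathcal M$ consists of the distributions $Q'P'$ for which $Q'$ minimizes the linear term under the input constraint. Hoffman's bound gives such a $Q'$ with $\|Q-Q'\|\lesssim g(q)-\min g$. Also $D(W\|P'|Q)\le g(q)-\min g$. Now apply (3) and the triangle inequality through $QP'$. $\square$

For $C\le R\le R_{\rm cr}$, put

$$\kappa=4\ \text{ if }R=C,\qquad\kappa=2\ \text{ if }R>C.$$

Let $\mathcal U$ be the set of input letters used by at least one member of $\mathcal S$. Fix $p^\circ$ in the relative interior of $\mathcal S$. Its support contains the support of every member of $\mathcal S$.

**Lemma 4.** *Let $C\le R\le R_{\rm cr}$. Then $g=h=E^*$ on $\mathcal S$. All members of $\mathcal S$ have the same output distribution $T^*$, and all those using a letter $x$ have the same row $W_x^*$. For $q\in\mathcal K$,*

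$$d(T,T^*)^\kappa\lesssim F(q)-E^*,\tag{8}$$

$$\operatorname{dist}(q,\mathcal S)\lesssim r(q):=F(q)-E^*+d(T,T^*)+\sum_{x\in\mathcal U}Q(x)\,d(W_x,W_x^*).\tag{9}$$

*Proof:* Suppose $p$ minimizes, over a convex set, the sum of a convex function and $-\lambda H(T)$, where $\lambda>0$. Then the value at any $q$ in the set exceeds the minimum by at least $\lambda D(T\|T_p)$. This Pythagorean inequality follows by differentiating at $p$ in the direction $q-p$.

Let $R=C$. On $\mathcal M$ we have $h=\min g+C-I\ge\min g$, and equality is attained. So $E^*=\min g$, $\mathcal S=\arg\min_{\mathcal M}h$, and $g=h=E^*$ on $\mathcal S$. For $p\in\mathcal S$ and $q'\in\mathcal M$,

$$D(T_{q'}\|T_p)\le h(q')-E^*.\tag{10}$$

Thus $T_p=T^*$ does not depend on $p$. For the point $q'$ of Lemma 3, the right side of (10) is $O(\sqrt{F(q)-E^*})$, because $h$ is Lipschitz. This gives (8).

Let $R>C$. Then $E^*>\min g$, since $h>g$ on $\mathcal M$. The minimax theorem therefore gives $\rho^*\in(0,1]$ with $\min_{\mathcal K}[(1-\rho^*)g+\rho^*h]=E^*$. Every $p\in\mathcal S$ attains this minimum, so

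$$\rho^*D(T\|T_p)\le F(q)-E^*.\tag{11}$$

This gives the common $T^*$ and (8). If $\rho^*<1$, then $g(p)=h(p)=E^*$, as neither exceeds $E^*$. If $\rho^*=1$, then $p$ minimizes $h$. In that case $I(p)\ge R_{\rm cr}\ge R$, so $g(p)\ge h(p)=E^*$, and again both equal $E^*$.

In all cases $g$ is constant on the convex set $\mathcal S$. The equality condition of the log-sum inequality then gives the common rows $W_x^*$.

To prove (9), define $m(q)=Q(\mathcal X\setminus\mathcal U)$ and

$$\tilde g(q)=\sum_{x\in\mathcal U}Q(x)D(W_x^*\|P_x),\qquad g_0(q)=\sum_{x\notin\mathcal U}Q(x)D(W_x\|P_x),$$

$$\tilde h(q)=R-H(T^*)-\sum_{x,y}q\log P.$$

Here $\tilde g$ is linear and $\tilde h$ is affine. The function $g_0$ is non-negative, continuous and positively homogeneous in the rows outside $\mathcal U$. By the Lipschitz property,

$$\tilde g(q)+g_0(q)\le E^*+Kr(q),\qquad \tilde h(q)\le E^*+Kr(q).\tag{12}$$

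Let $\mathcal A$ be the affine space defined by $T=T^*$ and $q(x,\cdot)=Q(x)W_x^*$ for $x\in\mathcal U$. Any $q\in\mathcal K$ violates these equations by $O(r(q))$. On $\mathcal A\cap\mathcal K$ we have $g=\tilde g+g_0$ and $h=\tilde h$, so

$$\mathcal S=\{q\in\mathcal A\cap\mathcal K:\ m(q)=0,\ \tilde g(q)\le E^*,\ \tilde h(q)\le E^*\}.$$

Hoffman's bound gives $\operatorname{dist}(q,\mathcal S)\lesssim r(q)+m(q)$. It remains to show that $m\lesssim r$.

If this fails, there are $q^n\in\mathcal K$ with $m(q^n)>0$ and $r(q^n)/m(q^n)\to0$. Let $p^n\in\mathcal S$ be nearest to $q^n$. The vectors $(q^n-p^n)/m(q^n)$ are bounded, so a subsequence converges to some $v$. This vector is parallel to $\mathcal A$, and $m(v)=1$.

Consider $p=p^\circ+\lambda v$. An inequality defining $\mathcal K$ that is tight at $p^\circ$ is tight at every $p^n$, so moving in the direction $v$ preserves it. Hence $p\in\mathcal A\cap\mathcal K$ for small $\lambda>0$.

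On $\mathcal S$ we have $\tilde g=\tilde h=E^*$, and the rows outside $\mathcal U$ vanish. Subtract $E^*$ in (12), divide by $m(q^n)$ and pass to the limit. This gives $\tilde g(v)+g_0(v)\le0$ and $-\sum v\log P\le0$. Therefore $g(p),h(p)\le E^*$, and $p\in\mathcal S$. But $m(p)=\lambda>0$, contradicting the definition of $\mathcal U$. $\square$

*Proof of Theorem 1:*

*Part 1.* Here $E^*=\min g$. Choose $\bar p$ in the relative interior of $\mathcal M$ with $\gamma=I(\bar p)-R>0$. Then $\bar p\in\mathcal S$ and $h(\bar p)=E^*-\gamma$.

Lemma 3 gives $q'_\ell\in\mathcal M$ with $d(q_\ell,q'_\ell)\lesssim\sqrt{\Delta_\ell}$, and hence $h(q'_\ell)\le E^*+K\sqrt{\Delta_\ell}$. With $\lambda=K\sqrt{\Delta_\ell}/\gamma$, convexity gives

$$p_\ell=(1-\lambda)q'_\ell+\lambda\bar p\in\mathcal S,\qquad\|p_\ell-q_\ell\|\lesssim\sqrt{\Delta_\ell}.$$

Take $\mathcal S'=\mathcal S$. Since $D^{\mathbf t}(\bar p,q_\ell)$ is bounded, each of $Q_\ell,W_\ell,T_\ell,V_\ell$ with positive weight is bounded below on $\operatorname{supp}\bar p\supseteq\operatorname{supp}p_\ell$. Also

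$$\sum_xQ_p(x)\|W_{p,x}-W_{\ell,x}\|\le2\|p-q_\ell\|$$

for every $p$, and likewise for $V$. By (3) and (4), $\delta_\ell\lesssim\|p_\ell-q_\ell\|\lesssim\sqrt{b_\ell}$. Lemma 2 applies with $k=2$.

If $t_1>0$, then (6) bounds $D(\bar p\|q_\ell)$, so $q_\ell\ge c$ on $\operatorname{supp}\bar p$. The mass of $q_\ell$ outside that support is at most $d(q_\ell,q'_\ell)^2$. Now (4) gives $\delta_\ell\lesssim\Delta_\ell$, and Lemma 2 applies with $k=1$.

*Parts 2 and 3.* First let $t_1+t_4>0$. Then $D(p^\circ\|q_\ell)$ is bounded for large $\ell$. If $t_1>0$, this follows from (6) and the chain rule through $X$. If $t_4>0$, it follows from (6), the chain rule through $Y$, and $T_\ell\to T^*$. Hence $q_\ell\ge2c_0$ on $\operatorname{supp}p^\circ$ for some $c_0>0$. Choose

$$\mathcal S'=\{p\in\mathcal S:\ p\ge c_0\text{ on }\operatorname{supp}p^\circ\}.$$

For large $\ell$, this set contains the points of $\mathcal S$ nearest to $q_\ell$. By (4),

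$$\delta_\ell\lesssim\operatorname{dist}(q_\ell,\mathcal S)^2+q_\ell(\Omega\setminus\operatorname{supp}p^\circ)\lesssim\operatorname{dist}(q_\ell,\mathcal S).\tag{13}$$

Applying (6) at a point attaining $\delta_{\ell-1}$ gives

$$\Delta_\ell+\sum_{x\in\mathcal U}D(W_x^*\|W_{\ell,x})\lesssim b_\ell.\tag{14}$$

By (8), (9) and (14), $\operatorname{dist}(q_\ell,\mathcal S)\lesssim b_\ell^{1/\kappa}$. Thus $\delta_\ell^\kappa\lesssim b_\ell$, and Lemma 2 gives both parts.

If $t_1=t_4=0$, choose $\mathcal S'=\{p^\circ\}$. Then (14) still holds. Together with (4) and (8), it gives the stronger estimate

$$\delta_\ell=t_2D(W^*\|W_\ell|Q_{p^\circ})+t_3D(T^*\|T_\ell)\lesssim b_\ell^{2/\kappa}.$$

*Part 4.* The point $p$ satisfies $h(p)=\min h=E^*$ and $g(p)=E^*-(R-R_{\rm cr})$. If $\Delta_\ell>0$, then (5) holds at steps $1,\dots,\ell$. Each of these steps lowers $D^{\mathbf t}(p,\cdot)$ by at least $R-R_{\rm cr}$. Hence $\ell(R-R_{\rm cr})\le D^{\mathbf t}(p,q_0)$. $\square$

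## IV. Exact speed without an input constraint

In this section and the next we make the following assumption.

**(A)** There is no input constraint, $q_0>0$, and $t_1+t_4>0$. Either $C<R<R_{\rm cr}$, or $R=C$ and the channel has positive dispersion.

Here *positive dispersion* means that $\log(P(y|x)/T^*(y))\ne C$ for some $(x,y)\in\Omega$ with $x\in\mathcal U$.

Under (A), $\mathcal K$ is the simplex on the support of $P$, and $T^*>0$ by (10) or (11). We also have $E^*>\min h$. Otherwise $p^\circ$ would minimize $h$, with $I(p^\circ)=R$. This is impossible for $R<R_{\rm cr}$. For $R=C$, stationarity would make $\log(P/T^*)$ constant on $\operatorname{supp}p^\circ$, and so equal to its mean $C$. Thus Lemma 1 applies at every step.

For $R>C$, take $\rho^*$ from the proof of Lemma 4; now $0<\rho^*<1$. For $R=C$, put $\rho^*=0$. Let $D_\beta$ be the Rényi divergence of order $\beta=1/(1-\rho^*)$, with $D_1=D$. For every input letter define

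$$W_x^*\propto P_x^\beta(T^*)^{1-\beta},\qquad s(x)=C_\beta-D_\beta(P_x\|T^*),\qquad\text{where } C_\beta=\max_xD_\beta(P_x\|T^*).$$

Direct substitution gives

$$(1-\rho^*)g+\rho^*h=(1-\rho^*)D(W\|W^*|Q)+\rho^*\Big[D(T\|T^*)+\sum_xQ(x)s(x)+R-C_\beta\Big].\tag{15}$$

The term $D(T\|T^*)$ has zero derivative along $\mathcal K$ at every point of $\mathcal S$. These points therefore also minimize the sum of the remaining convex terms. It follows that $W^*$ agrees on $\mathcal U$ with the rows of Lemma 4, that $E^*=\rho^*(R-C_\beta)$, and that $s=0$ on $\mathcal U$ when $R>C$.

When $R=C$, the Kuhn–Tucker conditions [16, Theorem 4.5.1] say that $C_1=C$ and $s=0$ on $\mathcal U$. In that case

$$h(QP)=C-I(Q,P)=D(T_{QP}\|T^*)+\sum_xQ(x)s(x).\tag{16}$$

In both cases, with $i^*=\log(W^*/T^*)$, the definition of $W^*$ becomes

$$\log(W^*/P)+\rho^*(R-i^*)=E^*+\rho^*s(x)\quad\text{on }\Omega.\tag{17}$$

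There is a pair $(x_0,y_0)\in\Omega$ with $x_0\in\mathcal U$ and $i^*(x_0,y_0)\ne R$. At capacity this is assumed. Above capacity, its failure would give $W_x^*=e^{E^*}P_x$ on $\mathcal U$, although $E^*>0$. Equation (17) at this pair determines $\rho^*$, so $s$ is uniquely defined.

Call a letter *degenerate* if it belongs to

$$\mathcal N=\{x\notin\mathcal U:\ s(x)=0\}.$$

**Theorem 2.** *Assume (A).*

1. *If $\mathcal N\neq\emptyset$, then $\Delta_\ell=\Theta(\ell^{-2})$ for $R>C$, and $\Delta_\ell=\Theta(\ell^{-4/3})$ for $R=C$.*
2. *If $\mathcal N=\emptyset$, then $\Delta_\ell=O(e^{-c\ell})$ for $R>C$, and $\Delta_\ell=O(\ell^{-2})$ for $R=C$.*

For the lower bounds we need the equation satisfied by one step. By Lemma 1 and $T_\ell\to T^*>0$, the iterates are eventually positive on $\Omega$. Put

$$\theta_\ell=t_1\log Q_\ell+t_2\log W_\ell+t_3\log T_\ell+t_4\log V_\ell.$$

Stationarity in Lemma 1 gives, on $\Omega$,

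$$(1-\rho_\ell)[\theta_\ell-\theta_{\ell-1}+\log W_\ell]+\rho_\ell[R+\log T_\ell]-\log P=E_\ell.\tag{18}$$

The constant on the right is identified by averaging with $q_\ell$. Subtracting (17), we obtain

$$(1-\rho_\ell)\Big[\theta_\ell-\theta_{\ell-1}+\log\frac{W_\ell}{W^*}\Big]=\Delta_\ell-\rho^*s-\rho_\ell\log\frac{T_\ell}{T^*}-(\rho_\ell-\rho^*)(R-i^*).\tag{19}$$

**Lemma 5.** *Under (A),*

$$D(W_\ell\|W^*|Q_\ell)+D^{\mathbf t}(q_\ell,q_{\ell-1})+(\rho_\ell-\rho^*)^2\lesssim\Delta_\ell,\tag{20}$$

$$\operatorname{dist}(q_\ell,\mathcal S)^2+\sum_xQ_\ell(x)s(x)\lesssim\Delta_\ell^{2/\kappa}.\tag{21}$$

*Proof:* Both $g(q_\ell)+D^{\mathbf t}(q_\ell,q_{\ell-1})$ and $h(q_\ell)$ are at most $E_\ell$. Inserting this in (15) bounds the two divergences in (20). For $R>C$ it also bounds the sum in (21). For $R=C$, that sum is at most $h(Q_\ell P)\lesssim\sqrt{\Delta_\ell}$, by (16) and the Lipschitz property. The bound on the distance follows from (8) and (9).

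To bound the slope, evaluate (19) at $(x_0,y_0)$. Both $q_\ell$ and $q_{\ell-1}$ are bounded below there. By (3) and the divergence bounds just proved, the left side is $O(\sqrt{\Delta_\ell})$. So is $\rho^*\log(T_\ell/T^*)$, since either $\rho^*=0$ or $\kappa=2$. Therefore

$$(\rho_\ell-\rho^*)\Big[R-i^*(x_0,y_0)+\log\frac{T_\ell(y_0)}{T^*(y_0)}\Big]=O(\sqrt{\Delta_\ell}).$$

The bracket has a non-zero limit. $\square$

Call $x$ *good* at step $\ell$ if $W_{\ell,x}\ge W_x^*/2$. Every other letter has $D(W_{\ell,x}\|W_x^*)\ge c$. By (3), (4) and (20),

$$Q_\ell(\text{not good})+\sum_{x\text{ good}}Q_\ell(x)D(W_x^*\|W_{\ell,x})\lesssim\Delta_\ell.\tag{22}$$

In particular, all letters of $\mathcal U$ are eventually good.

*Proof of Theorem 2:* We keep the set $\mathcal S'$ used in (13). The support of $p^\circ$ now consists of all pairs in $\Omega$ with $x\in\mathcal U$. Hence (13) and (21) give

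$$\delta_\ell\lesssim Q_\ell(\mathcal N)+\Delta_\ell^{2/\kappa}.\tag{23}$$

If $\mathcal N=\emptyset$, Lemma 2 applies with $k=\kappa/2$. This proves part 2.

Let $\mathcal N\ne\emptyset$. In view of Theorem 1, only the lower bound is needed. Put $\tau=t_1+t_4$ and

$$\Lambda_\ell(x)=\sum_yW^*(y|x)\theta_\ell(x,y),\qquad n_\ell=\sum_{x\in\mathcal N}e^{\Lambda_\ell(x)/\tau}>0.$$

We have $\theta_\ell=\tau\log Q_\ell+(t_2+t_4)\log W_\ell+(t_3-t_4)\log T_\ell$. Thus $e^{\Lambda_\ell(x)/\tau}\lesssim Q_\ell(x)$ for every letter, and the reverse estimate holds for good letters. By (21)–(23),

$$n_\ell\lesssim\Delta_\ell^{1/\kappa},\qquad\delta_\ell\le K_1\big(n_\ell+\Delta_\ell^{2/\kappa}\big)\tag{24}$$

for some constant $K_1$.

Next we show that $n_\ell$ cannot decrease quickly. Average (19) with $W_x^*$, and drop the non-negative terms $\Delta_\ell$ and $D(W_x^*\|W_{\ell,x})$. Whenever $\rho^*s(x)=0$, this gives

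$$\Lambda_{\ell-1}(x)-\Lambda_\ell(x)\lesssim\rho_\ell\|T_\ell-T^*\|+|\rho_\ell-\rho^*|\,\big|R-D(W_x^*\|T^*)\big|.\tag{25}$$

For $R>C$, the right side is $O(\Delta_\ell^{1/2})$ by Lemma 5. For $R=C$ and $x\in\mathcal N$, the second term vanishes and the first is $O(\Delta_\ell^{1/2}\Delta_\ell^{1/4})$. In both cases,

$$\log(n_{\ell-1}/n_\ell)\le K\Delta_\ell^{1-1/\kappa}.\tag{26}$$

We claim that $\delta_\ell\lesssim n_\ell$. Suppose $\delta_\ell>2K_1n_\ell$ at a large index. Then $\delta_\ell<2K_1\Delta_\ell^{2/\kappa}$ by (24). Since $\Delta_\ell$ is small, (7) and (26) give

$$\frac{\delta_{\ell-1}}{\delta_\ell}\ge1+\frac{\Delta_\ell^{1-2/\kappa}}{2K_1}\ge\exp\big(K\Delta_\ell^{1-1/\kappa}\big)\ge\frac{n_{\ell-1}}{n_\ell}.$$

Hence $\delta_\ell/n_\ell\le\max\{2K_1,\ \delta_{\ell-1}/n_{\ell-1}\}$ for all large $\ell$, which proves the claim.

Put $z_\ell=\ell n_\ell^{\kappa-1}$. By (24) and Theorem 1, $z_\ell$ is bounded above. Summing (26), and using Hölder's inequality, (7) and the claim, we get

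$$\log\frac{n_\ell}{n_{2\ell}}\lesssim\ell^{1/\kappa}\delta_\ell^{1-1/\kappa}\lesssim z_\ell^{1/\kappa}.$$

Therefore $z_{2\ell}\ge2z_\ell\exp(-Kz_\ell^{1/\kappa})$. When $z_\ell$ is below a fixed positive threshold, this gives $z_{2\ell}\ge z_\ell$. Otherwise it gives $z_{2\ell}\ge c$, because $z_\ell$ is bounded above.

So $z_\ell$ is bounded away from zero along the large powers of two. For these indices, (24) gives $\Delta_\ell\ge c\,\ell^{-\kappa/(\kappa-1)}$. Monotonicity of $\Delta_\ell$ extends the bound to all $\ell$. $\square$

## V. Exact speed at capacity with no degenerate letter

At capacity, the absence of degenerate letters does not guarantee exponential convergence.

**Theorem 3.** *Assume (A), with $R=C$, $\mathcal N=\emptyset$ and $t_1>0$. Then either $\Delta_\ell=\Theta(\ell^{-2})$ or $\Delta_\ell=O(e^{-c\ell})$. The second alternative is impossible if $\mathcal U\ne\mathcal X$. For $\mathbf t=(t_1,0,0,0)$, it occurs only if $\Delta_\ell=0$ for some $\ell$.*

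Here $E^*=0$ and $W^*=P$. By (20) and (23), $\mu_\ell\lesssim\sqrt{\Delta_\ell}$ and $\delta_\ell^2\lesssim\Delta_\ell$. The proof compares $\delta_\ell$ with

$$\varepsilon_\ell=\min_QD^{\mathbf t}(QP,q_\ell)\le\delta_\ell.$$

**Lemma 6.** *Under the assumptions of Theorem 3,*

$$\varepsilon_\ell+b_\ell\lesssim\Delta_\ell,\qquad\Delta_\ell\le2(\varepsilon_{\ell-1}-\varepsilon_\ell)+K\delta_{\ell-1}^2.$$

*Proof:* Let $Q'$ be $Q_\ell$ conditioned on the good letters. By (22), $\varepsilon_\ell\lesssim D(Q'P\|q_\ell)\lesssim\Delta_\ell$.

Averaging (18) with $p$ shows that (5) is now an equality. For $p$ attaining $\delta_\ell$, this gives

$$b_\ell\le(1+\mu_\ell)\Delta_\ell+D(P\|W_\ell|Q_p)+\mu_\ell D(T^*\|T_\ell).$$

The second term is $O(\Delta_\ell)$ by (22), because $Q_\ell\ge c$ on $\mathcal U$. The third is $O(\Delta_\ell)$ by (4), (8) and (20).

Let $\bar Q$ attain $\varepsilon_{\ell-1}$, and let $p$ attain $\delta_{\ell-1}$. Since $t_1>0$, the triangle inequality through $Q_{\ell-1}$ gives $d(\bar Q,Q_p)^2\lesssim\delta_{\ell-1}$. At $Q=\bar Q$, both terms on the right of (16) are $O(d(\bar Q,Q_p)^2)$. For the first, use (4) and data processing. For the second, note that $s=0$ on $\mathcal U$ and $Q_p=0$ outside $\mathcal U$.

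Thus $h(\bar QP)\lesssim\delta_{\ell-1}$. Applying (5) at $\bar QP$ yields

$$\Delta_\ell+\varepsilon_\ell\le\varepsilon_{\ell-1}+K\sqrt{\Delta_\ell}\,\delta_{\ell-1}\le\varepsilon_{\ell-1}+\tfrac12\Delta_\ell+\tfrac12K^2\delta_{\ell-1}^2.\qquad\square$$

*Proof of Theorem 3:* By Lemma 6, there are constants $A>0$ and $\sigma\in(0,1)$ such that, with $u_\ell=\delta_\ell-A\varepsilon_\ell$,

$$u_{\ell+1}\ge u_\ell-K\delta_\ell^2,\qquad\varepsilon_{\ell+1}\le\sigma\varepsilon_\ell+K\delta_\ell^2.$$

If $u_\ell\le A\varepsilon_\ell$ for all large $\ell$, then $\delta_\ell\le2A\varepsilon_\ell\lesssim\Delta_\ell$. Lemma 2 then gives exponential convergence. For $\mathbf t=(t_1,0,0,0)$ we have $\varepsilon_\ell=0$, so this case forces $\delta_\ell=0$ and $\Delta_{\ell+1}=0$.

Otherwise $u_\ell>A\varepsilon_\ell$ at arbitrarily large indices. At such an index $u_\ell\le\delta_\ell<2u_\ell$, and $\delta_\ell$ is small. Hence

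$$u_{\ell+1}\ge u_\ell-Ku_\ell^2>\sigma u_\ell+Ku_\ell^2\ge A\varepsilon_{\ell+1}.$$

The inequality $u_\ell>A\varepsilon_\ell$ therefore persists, and $1/u_{\ell+1}\le1/u_\ell+2K$ from then on. It follows that $\delta_\ell\ge u_\ell\ge c/\ell$, so $\Delta_\ell\ge c/\ell^2$. Theorem 2 gives the matching upper bound.

Finally, suppose some letter $x$ lies outside $\mathcal U$. Then $Q_\ell(x)\to0$, so $\Lambda_\ell(x)\to-\infty$. By (20) and (25), each step lowers $\Lambda_\ell(x)$ by at most $K\sqrt{\Delta_\ell}$. Thus $\sum_\ell\sqrt{\Delta_\ell}=\infty$, which excludes exponential convergence. $\square$

## VI. Channels attaining the bounds

Take an $M$-ary erasure channel and add one input letter that is always erased:

$$P(x|x)=P(?|x)=\tfrac12\quad(x=1,\dots,M),\qquad P(?|0)=1.$$

There is no input constraint. The conclusions below hold for every $q_0>0$ and every $\mathbf t$ with $t_1>0$, including the algorithm of [7].

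**$M=4$, at capacity.** The uniform input on $\{1,\dots,4\}$ gives $T(?)=1/2$ and $T(y)=1/8$ for the other outputs. All five letters have $D(P_x\|T)=\log2$, so $C=\log2$ and $T=T^*$. This output distribution forces $Q(x)=1/4$ for $x\ge1$, and hence $\mathcal N=\{0\}$. The dispersion is positive because $i^*(1,?)=0$. Theorem 2 gives $\Delta_\ell=\Theta(\ell^{-4/3})$.

**$M=9$, at capacity.** The same calculation gives $C=\log3$, $\mathcal U=\{1,\dots,9\}$, $s(0)=\log(3/2)>0$, and positive dispersion. Theorem 3 gives $\Delta_\ell=\Theta(\ell^{-2})$.

**$M=9$, at $R=\frac32\log3$.** The function $h$ has the unique minimizer $q(x,x)=1/11$ for $x\ge1$, $q(0,?)=2/11$. So $R_{\rm cr}=\log11-\frac2{11}\log2$, and $C<R<R_{\rm cr}$.

Let $p$ have uniform input on $\{1,\dots,9\}$ and erasure probability $1/4$. Then $I(p)=R$ and $W_{p,x}\propto P_x^2/T_p$, and all ten letters have $D_2(P_x\|T_p)=\log4$. Identity (15) is algebraic, so it holds with $T_p$ and $1/2$ in place of $T^*$ and $\rho^*$. It shows that $p$ minimizes $(g+h)/2$. Since $g(p)=h(p)$, we get $p\in\mathcal S$ and $\rho^*=1/2$.

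The common $T^*$ and $W^*$ force $Q(x)=1/9$ for $x\ge1$, so $\mathcal N=\{0\}$. Theorem 2 gives $\Delta_\ell=\Theta(\ell^{-2})$.

The powers in parts 2 and 3 of Theorem 1 are therefore the best possible. Outside assumption (A), we have proved only the upper bounds of Theorem 1. In particular, we do not know whether convergence below capacity is always exponential when $t_1=0$.
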